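# SVRG Methods beyond the Quadratic Error Bound: Tight Complexity and Exact Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced methods have been analyzed under the Hölderian error bound $\mathrm{dist}(x,\Omega_*)\le c(F(x)-F_*)^\theta$ for $\theta\le 1/2$. Larger exponents are usually weakened to $\theta=1/2$, which gives a linear rate. We ask what this reduction loses, and determine the oracle complexity of composite convex finite sums for every $\theta\in[1/2,1]$, up to an absolute constant. Suppose there are $n$ components, each $L$-smooth, the initial gap is $\epsilon_0$, and $\kappa=Lc^2\epsilon_0^{2\theta-1}$. For fixed $\theta\in(1/2,1)$, a term of order $\sqrt{n\kappa}$ is paid only once, and the accuracy enters through $n\log\log(1/\epsilon)$, whose leading constant we find exactly. For $\theta=1$, an exact minimizer costs $\Theta(n+\sqrt{n\kappa})$ queries. One method attains these complexities, up to an absolute constant, without knowing $c$, $\theta$, $\epsilon_0$ or $\epsilon$. The lower bounds hold for all randomized algorithms, including those that know every parameter.

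## 1 Introduction

Regularized and constrained empirical risk minimization lead to the problem

$$\min_{x\in\Omega}F(x)\triangleq\frac1n\sum_{i=1}^nf_i(x)+\Psi(x).\tag{1}$$

Here each $f_i:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $\Psi$ is proper, closed and convex, and $\Omega$ is closed and convex. We assume that the optimal set $\Omega_*$ is nonempty and set $F=+\infty$ outside $\Omega$. We write $\Delta(x)=F(x)-F_*$, and we are given $x_0$ with $\Delta(x_0)\le\epsilon_0$. The stochastic variance reduced gradient (SVRG) method [12, 25] solves (1) at a linear rate when $F$ is strongly convex. Much of its theory extends to the following condition.

**Definition 1** (Hölderian error bound (HEB)). *Problem (1) satisfies the HEB with $c>0$ and $\theta\in(0,1]$ if*

$$\mathrm{dist}(x,\Omega_*)\le c\,\Delta(x)^\theta\quad\text{whenever }\Delta(x)\le\epsilon_0.\tag{2}$$

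*The case $\theta=1/2$ is the quadratic error bound (QEB).*

Xu, Lin and Yang [26] developed SVRG methods that adapt to an unknown $c$ for $\theta\le1/2$. They set aside $\theta\in(1/2,1]$, observing that it reduces to the QEB and that they knew of no interesting examples. This range arises from nonsmoothness of $\Psi$ or $\Omega$. For instance, $\theta=1$ whenever a relaxation over a polytope is solved at a vertex with strict complementarity (Section 6). Combined with an accelerated method [15], the reduction gives the complexity $O((n+\sqrt{n\kappa})\log(\epsilon_0/\epsilon))$, where $\kappa=Lc^2\epsilon_0^{2\theta-1}$.

We ask how hard these problems really are. A *query* $(i,x)$, with any $x\in\mathbb R^d$, returns $f_i(x)$ and $\nabla f_i(x)$. The algorithm knows $\Psi$ and $\Omega$. Let $N(\epsilon)$ be the least number of queries with which a randomized algorithm finds $x$ with $\Delta(x)\le\epsilon$, with probability at least $1/2$, on every problem with parameters $(n,L,c,\theta,\epsilon_0)$ in every dimension. Define

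$$u(s)=\frac{Lc^2s^{2\theta-1}}n,\qquad K(\epsilon)=1+\int_\epsilon^{\epsilon_0}w(u(s))\frac{ds}s,\qquad w(u)=\begin{cases}\sqrt u,&u>1,\\ \omega_\theta/\ln(e/u),&u\le1,\end{cases}\tag{3}$$

where $\omega_\theta=(2\theta-1)/\ln\frac\theta{1-\theta}$. This coefficient decreases from its limit $\omega_{1/2}=1/2$ to its limit $\omega_1=0$. The quantity $u(s)$ is the condition number at gap $s$, divided by $n$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge1$, $L,c,\epsilon_0>0$, $\theta\in[1/2,1]$ and $0<\epsilon\le\epsilon_0/9$,*

$$C^{-1}nK(\epsilon)\le N(\epsilon)\le CnK(\epsilon).$$

*For $\theta=1$ this also holds at $\epsilon=0$, and gives $N(0)=\Theta(n+\sqrt{nLc^2\epsilon_0})$.*

For example, if $1/2<\theta<1$ and $u(\epsilon)\le1\le u(\epsilon_0)$, then

$$nK(\epsilon)=n+\frac{2(\sqrt{n\kappa}-n)}{2\theta-1}+\frac{n\ln\ln(e/u(\epsilon))}{\ln(\theta/(1-\theta))}.$$

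Theorem 2 follows from Theorems 4 and 5 below, and there are three obstacles to proving it. First, SVRG computes a full gradient for every constant-factor decrease of the gap, which is too expensive here. We run a cascade of shrinking epochs from one full gradient. Second, the condition number falls during the run, so a search that only increases its estimate wastes work. We let the search start over after every success, and show that this costs only a constant factor. Third, growth with $\theta>1/2$ must come from $\Psi$ or $\Omega$, which the algorithm can inspect. A hard instance therefore cannot be hidden by rotating the whole problem. We use a fixed polytope whose vertices are the paths of a tree.

## 2 Related work

Finite termination at sharp minima is classical for deterministic methods [20, 6], as is superlinear convergence of proximal iterations under growth sharper than quadratic [17]. Liu and Yang [16] and Ito and Fukuda [10] gave adaptive accelerated methods that cover $\theta>1/2$, the latter with superlinear and finite convergence. On (1), these methods spend $n$ queries per iteration, and their guarantees contain a term of order at least $n\sqrt\kappa$. Recent parameter-free methods [11, 24, 14] also work with full gradients. The growth results of [11] concern $\theta\le1/2$, and the lower bounds of [14] take the regularizer to be zero.

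For finite sums, the best general guarantee we know for $\theta>1/2$ is the one above, obtained from Varag [15] with known $c$. Under strong convexity with $\kappa\le n$, Hannah et al. [9] saved a factor $\ln(en/\kappa)$, and (3) reproduces their rate at $\theta=1/2$. Poon et al. [21] proved that proximal SVRG and SAGA identify the active manifold after finitely many steps, which is an asymptotic statement. The term $n\log\log n$ in [22, 7] comes from a warm start for general convex problems and is different from the double logarithm here. We know of no earlier finite-sum lower bound for $\theta>1/2$.

Several of our tools come from other work. The reference gradient is updated by the recursive estimator of SARAH and SPIDER [19, 8], and nested reference points appear in [27]. Geometric schedules that adapt to unknown growth are used in [13, 4]. Restart tests that compare successive decreases appear in [1], and doubling with rollback is taken from [26]. The lower bound builds on Nesterov's chain [18], the flat zones of Woodworth and Srebro [23], and the random assignment of links to components of Arjevani and Shamir [3].

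## 3 Cascaded SVRG under the HEB condition

This section gives a routine that uses $O(n)$ queries and makes superlinear progress once $u$ is small. From now on, (2) holds with $\theta\in[1/2,1]$, so $u$ is nondecreasing. Let $f=\frac1n\sum_if_i$, and let $\psi$ be $\Psi$ plus the indicator function of $\Omega$. All norms are Euclidean. Our algorithms access $\psi$ only through its values and its proximal mapping.

---

**Algorithm 1** Cascaded SVRG: $\mathrm{SVRG}^{\mathrm{CAS}}(x)$

1. Set $A=5000$, $R=\lceil\log_2n\rceil$, $z_0=x$ and $G_0=\nabla f(x)$.
2. **For** $k=0,\dots,R-1$:
   - Set $\gamma_k=n8^{-k}/L$, $\eta_k=2^{-k}/(AL)$, $T_k=\lceil A^2n2^{-k}\rceil$ and $y_0=z_k$.
   - **For** $t=1,\dots,T_k$, draw $i$ uniformly, set $g=\nabla f_i(y_{t-1})-\nabla f_i(z_k)+G_k$, and compute
   $$y_t=\arg\min_y\ \langle g,y\rangle+\psi(y)+\frac{\|y-z_k\|^2}{2\gamma_k}+\frac{\|y-y_{t-1}\|^2}{2\eta_k}.$$
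   - Set $z_{k+1}=\frac1{T_k}\sum_{t=1}^{T_k}y_t$.
   - Draw $T_k$ new independent uniform indices $i$. Obtain $G_{k+1}$ by adding to $G_k$ the average of $\nabla f_i(z_{k+1})-\nabla f_i(z_k)$ over them.
3. **Output** $x^+=\arg\min_y\langle\nabla f(z_R),y\rangle+\psi(y)+\frac L2\|y-z_R\|^2$.

---

**Theorem 3.** *Let $0<\Delta(x)\le\epsilon_0$. Algorithm 1 makes $O(n)$ queries. With probability at least $1/2$, either $x^+\in\Omega_*$ or*

$$\left(\frac{\Delta(x^+)}{\Delta(x)}\right)^{2-2\theta}\le64\,u(\Delta(x)).\tag{4}$$

**Remark:** First, the algorithm uses neither $c$ nor $\theta$. Second, for $\theta=1$ the left side of (4) equals one. If $n>64Lc^2\Delta(x)$, the output is therefore an exact minimizer with probability at least $1/2$. Third, the analysis in [26] uses the concavity of $s^{2\theta}$, which fails for $\theta>1/2$. We instead make the failure probabilities of the epochs summable. Finally, the numerical constants throughout the paper are chosen to shorten the proofs and are far from practical values.

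The proof uses two lemmas. The first is Theorem 3.1 and Lemma 3.4 of Xiao and Zhang [25], with the contraction factor rounded up.

**Lemma 1** ([25]). *(a) Let $P=f+\tilde\psi$ be $(1/\gamma)$-strongly convex, where $\tilde\psi$ is proper, closed and convex. Run one epoch of proximal SVRG with $T$ steps of size $\eta\le1/(8L)$, using $z$ as initial and reference point. If $q=2\gamma/(\eta T)+16L\eta<1$, the averaged iterate $z'$ satisfies*

$$\mathrm E[P(z')-\min P]\le q\,(P(z)-\min P).$$

*(b) For $x_*\in\Omega_*$, we have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x_*)\|^2\le2L\Delta(x)$.*

Part (b) needs no strong convexity. It follows from the smoothness and convexity of each $f_i$ and from $-\nabla f(x_*)\in\partial\psi(x_*)$. The next lemma is standard and is proved in the supplement.

**Lemma 2.** *Let $z^+$ be the proximal gradient step from $z$ with step size $1/L$. Then $\Delta(z^+)\le\Delta(z)$. If $\Delta(z)\le\epsilon_0$ and $\Delta(z^+)>0$, then $\Delta(z^+)^{1-\theta}\le4Lc^2\Delta(z)^\theta$.*

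*Proof of Theorem 3.* The number of queries is at most $2n+4\sum_kT_k=O(n)$. Write $\Delta=\Delta(x)$, $u=u(\Delta)$, $\Delta_k=\Delta(z_k)$ and $\xi_k=G_k-\nabla f(z_k)$, so that $\xi_0=0$. Epoch $k$ is exactly an epoch of proximal SVRG on

$$P_k(y)=F(y)+\langle\xi_k,y-z_k\rangle+\frac{\|y-z_k\|^2}{2\gamma_k}.$$

Conditionally on the past, Lemma 1(a) applies with $q\le18\cdot2^{-k}/A$. By Markov's inequality,

$$P_k(z_{k+1})-\min P_k\le\tfrac1{32}\big(F(z_k)-\min P_k\big)\tag{5}$$

fails with probability at most $576\cdot2^{-k}/A$.

Given the run up to $z_{k+1}$, the increment $\xi_{k+1}-\xi_k$ is an average of $T_k$ independent centered vectors. By Lemma 1(b), its second moment is at most $8L\max\{\Delta_k,\Delta_{k+1}\}/T_k$. Hence

$$\|\xi_{k+1}-\xi_k\|\le\frac{8\cdot2^k}A\sqrt{\frac{L\max\{\Delta_k,\Delta_{k+1}\}}n}\tag{6}$$

fails with probability at most $2^{-k}/8$. All these probabilities sum to at most $1152/A+1/4<1/2$. We assume from now on that (5) and (6) hold for all $k$.

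By Young's inequality,

$$F(y)-\tfrac{\gamma_k}2\|\xi_k\|^2\le P_k(y)\le F(y)+\tfrac{\gamma_k}2\|\xi_k\|^2+\|y-z_k\|^2/\gamma_k.$$

In (5), we bound $\min P_k$ first by the value at $z_k$, and then by the value at the point of $\Omega_*$ nearest to $z_k$. This gives

$$\Delta_{k+1}\le\Delta_k+\gamma_k\|\xi_k\|^2,\tag{7}$$

$$\Delta_{k+1}\le\frac{\Delta_k}{32}+\frac{\mathrm{dist}(z_k,\Omega_*)^2}{\gamma_k}+\gamma_k\|\xi_k\|^2.\tag{8}$$

Let $p$ be the first $k<R$ with $u\,8^{k(2-2\theta)}>1/32$, and let $p=R$ if there is none. We claim that

$$\Delta_k\le8^{-k}\Delta\quad(k\le p),\qquad\Delta_k\le2\cdot8^{-p}\Delta\quad(p\le k\le R).\tag{9}$$

This holds at $k=0$. Suppose it holds up to some $k<R$. Summing (6) gives

$$\|\xi_k\|\le\frac8A\sqrt{\frac{2L\Delta}n}\sum_{j<k}2^j8^{-\min\{j,p\}/2}\le\frac8A\sqrt{\frac{2L\Delta}n}\left(4+2^k8^{-p/2}\right).$$

Therefore

$$\gamma_k\|\xi_k\|^2\le\frac{128\Delta}{A^2}\left(32\cdot8^{-k}+2\cdot2^{-k}8^{-p}\right)\le\frac\Delta{32}\begin{cases}8^{-k},&k\le p,\\8^{-p}2^{-(k-p)},&k\ge p.\end{cases}\tag{10}$$

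If $k<p$, the HEB gives

$$\mathrm{dist}(z_k,\Omega_*)^2/\gamma_k\le u\,8^{k(2-2\theta)}8^{-k}\Delta\le8^{-k}\Delta/32.$$

Then (8) yields $\Delta_{k+1}\le\frac3{32}8^{-k}\Delta\le8^{-k-1}\Delta$. If $k\ge p$, summing (7) from $p$ to $k$ and using (10) yields $\Delta_{k+1}\le(1+\frac1{16})8^{-p}\Delta$. This proves (9).

Now suppose $\Delta(x^+)>0$. If $p<R$, then $\Delta(x^+)\le2\cdot8^{-p}\Delta$ and $8^{-p(2-2\theta)}<32u$, which give (4). If $p=R$, then $\Delta(x^+)\le\Delta$, and Lemma 2 gives

$$\left(\frac{\Delta(x^+)}\Delta\right)^{2-2\theta}\le\left(\frac{\Delta(x^+)}\Delta\right)^{1-\theta}\le4nu\,8^{-R\theta}\le4u.\qquad\square$$

## 4 An adaptive method with unknown $c$ and $\theta$

Theorem 3 is useful only when $u$ is small. We now reach that region by accelerated proximal steps whose length is found by a search.

### 4.1 A search that starts over after every success

For $m\in\{1,2,4,\dots\}$, define

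$$P_{x,m}(y)=F(y)+\frac{L\|y-x\|^2}{2nm^2},\qquad\delta_m(x)=F(x)-\min P_{x,m}\in[0,\Delta(x)].$$

We compute these proximal steps with the following result.

**Lemma 3** ([2, Theorem 2.1]). *Let $P=f+\tilde\psi$, where $\tilde\psi$ is proper, closed and $\sigma$-strongly convex. For $q\in(0,1/2]$, Katyusha started at $x$ makes $O((n+\sqrt{nL/\sigma})\log(1/q))$ queries and returns $x'$ with $\mathrm E[P(x')-\min P]\le q(P(x)-\min P)$.*

The routine $\mathrm{Prox}(x,m)$ applies Lemma 3 to $P_{x,m}$ with $q=10^{-6}$. It replaces $x'$ by $x$ if $P_{x,m}(x')>F(x)$, and returns $x'$ together with $D=F(x)-P_{x,m}(x')$. It makes $O(nm)$ queries, and always $0\le D\le\delta_m(x)$. By Markov's inequality, with probability at least $0.99$,

$$D\ge(1-10^{-4})\,\delta_m(x).\tag{11}$$

---

**Algorithm 2** Cascaded SVRG with Restarting and Search: $\mathrm{SVRG}^{\text{CAS-RS}}$

1. Set $x=y=x_0$ and $m=1$. The current output is $y$.
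2. **Repeat** the following *round*:
   - Do $m$ times: replace $y$ by the better of $y$ and $\mathrm{SVRG}^{\mathrm{CAS}}(y)$.
   - Compute $(x',D)=\mathrm{Prox}(x,m)$ and $(x'',D')=\mathrm{Prox}(x',m)$.
   - **If** $D'\le D/1000$, *accept*: set $x=x'$ and $m=1$, and replace $y$ by the better of $y$ and $x$.
   - **Otherwise** set $m=2m$.

---

Here "better" refers to the value of $F$. We call $m$ the *weight* of a round, so a round costs $O(n)$ queries per unit of weight.

An accepted step need not reduce $\Delta$ by a constant factor, since $m$ may be too small. If the two calls are accurate, however, it does reduce $\delta_m$ by such a factor. Part (b) of the next lemma, proved in the supplement, shows that it does little harm at the other scales.

**Lemma 4.** *(a) If $0<\Delta=\Delta(x)\le\epsilon_0$, then $\delta_m(x)\ge\Delta\big(t-\frac{t^2u(\Delta)}{2m^2}\big)$ for all $t\in[0,1]$.*

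*(b) If $P_{x,\hat m}(x')\le F(x)$, then $\delta_m(x')\le(1+\hat m^2/m^2)\,\delta_m(x)$ for every $m$.*

**Lemma 5.** *Let $0<\epsilon'\le\epsilon_0$. The expected total weight of the rounds performed until $\Delta(x)\le\epsilon'$ is*

$$O\left(1+\sqrt{u(\epsilon_0)}+\int_{\epsilon'}^{\epsilon_0}\big(1+\sqrt{u(s)}\big)\frac{ds}s\right).$$

*Proof.* Let $M(s)$ be the least element of $\{1,2,4,\dots\}$ that is at least $100\sqrt{u(s)}$, and put $M_0=M(\epsilon_0)$. Below, $m$ ranges over powers of two. For $m\le M_0$, define

$$s_m=\inf\{s\in[\epsilon',\epsilon_0]:M(s)\ge m\},\qquad\alpha_m=\frac{s_mm^2}{e^7M_0^2},$$

and set

$$\Phi(x)=\sum_{m\le M_0}m\ln^+\frac{\delta_m(x)}{\alpha_m},\qquad\text{where }\ln^+t=\ln\max\{t,1\}.$$

If $\Delta(x)\le\epsilon_0$, then

$$0\le\Phi(x)\le\sum_{m\le M_0}m\left(\ln\frac{\epsilon_0}{s_m}+2\ln\frac{M_0}m+7\right)\le2\int_{\epsilon'}^{\epsilon_0}M(s)\frac{ds}s+17M_0.\tag{12}$$

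A *search* is a sequence of rounds that starts with weight one and ends with the next acceptance. The point $x$ stays fixed until that acceptance. Consider a search with $\Delta=\Delta(x)>\epsilon'$. Call a round *faulty* if one of its two calls violates (11). This has conditional probability at most $1/50$.

A round that is not faulty and has $m\ge M(\Delta)$ accepts. Indeed, Lemma 4(a) with $t=1$ gives $D\ge(1-1.5\cdot10^{-4})\Delta$, and so

$$D'\le\Delta(x')\le\Delta-D\le D/1000.$$

Consequently the total weight $W$ of the search has finite expectation. The total weight $W_{\rm f}$ of its faulty rounds satisfies $\mathrm EW_{\rm f}\le\mathrm EW/50$.

Let $\hat m$ be the weight of the accepting round, so that $W<2\hat m$. By Lemma 4(b), the increases of the individual terms of $\Phi$ sum to at most

$$\sum_mm\ln\left(1+\frac{\hat m^2}{m^2}\right)\le\hat m\left(\sum_{j\ge0}2^{-j}+\sum_{j\ge1}2^{-j}\big(j\ln4+4^{-j}\big)\right)<5\hat m.\tag{13}$$

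We distinguish two scenarios.

*(I) The accepting round is not faulty and $\hat m\le M(\Delta)$.* Then

$$\delta_{\hat m}(x')\le\frac{D'}{1-10^{-4}}\le e^{-6}\delta_{\hat m}(x).$$

Moreover $\Delta\ge s_{\hat m}$ and $u(\Delta)\le M_0^2$. Lemma 4(a) with $t=\hat m^2/M_0^2$ thus gives $\delta_{\hat m}(x)\ge\Delta\hat m^2/(2M_0^2)\ge e^6\alpha_{\hat m}$. The term of $\Phi$ with index $\hat m$ therefore falls by at least $6\hat m$. With (13), we get $\Phi(x')\le\Phi(x)-\hat m$.

*(II) The accepting round is faulty or $\hat m>M(\Delta)$.* In the latter case the preceding round had weight at least $M(\Delta)$ and did not accept, so it was faulty. Either way, $\hat m\le2W_{\rm f}$.

Using (13) in the second scenario, we have in both

$$\hat m\le\Phi(x)-\Phi(x')+12W_{\rm f}.$$

Conditionally on the start of the search, it follows that $\mathrm EW\le2\mathrm E[\Phi(x)-\Phi(x')]+\frac{24}{50}\mathrm EW$. Hence $\mathrm EW\le4\mathrm E[\Phi(x)-\Phi(x')]$.

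We sum over the searches that start with $\Delta(x)>\epsilon'$. The right side telescopes to at most $4\Phi(x_0)$. The claim follows from (12) and $M(s)\le1+200\sqrt{u(s)}$. $\square$

### 4.2 The total complexity

The following calculation, given in the supplement, relates superlinear steps to the integral in (3). We use it for both the upper and the lower bound.

**Lemma 6.** *Let $\theta<1$, $u(s)\le1$, $a>0$ and $s'=s\,(u(s)/e)^{a/(1-\theta)}$. Then $\int_{s'}^sw(u(t))\,dt/t$ lies between $\min\{a,1\}$ and $\max\{a,1\}$.*

**Theorem 4.** *Let $0<\epsilon\le\epsilon_0/2$, or let $\epsilon=0$ and $\theta=1$. The expected number of queries made by Algorithm 2 until $\Delta(y)\le\epsilon$ is $O(nK(\epsilon))$, with an absolute constant.*

*Proof.* Let $\epsilon_*$ be the largest $s\in(0,\epsilon_0]$ with $u(s)\le2^{-14}$, or zero if there is none. Put $\epsilon'=\max\{\epsilon,\epsilon_*\}$, which is positive.

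We first show that the bound in Lemma 5 is $O(K(\epsilon))$.

- If $u(\epsilon_0)>2$, then $u(s)\ge u(\epsilon_0)/2>1$ on $[\epsilon_0/2,\epsilon_0]$. Thus $\sqrt{u(\epsilon_0)}=O(K(\epsilon))$ in all cases.
- Where $u>1$, we have $1+\sqrt u\le2w(u)$.
- On the rest of $(\epsilon',\epsilon_0]$, we have $2^{-14}<u\le1$. If $\theta\le3/4$, then $w(u)$ is bounded below there by a positive absolute constant. If $\theta>3/4$, this part has measure at most $28\ln2$ with respect to $ds/s$.

So $\Delta(y)\le\Delta(x)\le\epsilon'$ after $O(nK(\epsilon))$ queries in expectation. If $\epsilon'=\epsilon$, we are done.

Otherwise, every later call of Algorithm 1 at a nonoptimal point has $u=u(\Delta(y))\le2^{-14}$, so $64u\le(u/e)^{1/2}<1$. Call it *successful* if the conclusion of Theorem 3 holds. For $\theta=1$, one successful call gives an exact minimizer. For $\theta<1$, a successful call multiplies the gap by at most $(u/e)^{1/(4(1-\theta))}$. By Lemma 6, it either reaches $\epsilon$ or traverses an interval that contributes at least $1/4$ to the integral in (3).

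Thus $4K(\epsilon)$ successful calls suffice, and the expected number of calls is at most $8K(\epsilon)$. In each round, the cost of Prox is at most a constant times $n$ per preceding call of Algorithm 1. The total cost is therefore $O(nK(\epsilon))$. $\square$

**Remark:** Since $F(y)$ never increases, Markov's inequality gives the upper bound in Theorem 2. One run satisfies Theorem 4 for all admissible $\epsilon$ and all valid pairs $(c,\theta)$. At $\theta=1/2$ the bound is accelerated, and it has neither the logarithmic search factor nor the factor $\log\log(1/\epsilon)$ of [26, Theorem 4]. The algorithm does not certify that a given positive accuracy has been reached. For $\theta=1$ it can stop on its own, because $y$ is optimal exactly when a proximal gradient step leaves it fixed.

## 5 Lower bounds

### 5.1 Hard problems on the path polytope of a tree

Put $\lambda=L/(320n)$. Consider numbers $r_1>\dots>r_\ell>0$ and $\tau_1\ge\dots\ge\tau_\ell>\tau_{\ell+1}=0$, where $\ell\ge1$. Set $\Lambda_j=\sum_{k=j}^\ell r_k(\tau_k-\tau_{k+1})$. We call these numbers an *admissible chain of length $\ell$* if

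$$\tau_j\le\lambda(r_{j-1}-r_j)\ \ (j\ge2),\qquad2\sum_{k=j}^\ell r_k^2\le c^2\Lambda_j^{2\theta}\ \ (j\ge1),\qquad r_1\tau_1\le\epsilon_0,\qquad r_\ell\tau_\ell>2\epsilon.\tag{14}$$

Take a complete $b$-ary tree of depth $\ell$, with one coordinate for each node other than the root. A path $v=(v_1,\dots,v_\ell)$ from the root to a leaf defines the point $x^v=\sum_jr_j\mathbf e_{v_j}$. Let $\Omega$ be the convex hull of these points, let $\Psi=0$, and let $x_0$ be a fixed vertex. The set $\Omega$ lies in the ball of radius $\rho=(\sum_jr_j^2)^{1/2}$ about the origin.

The hidden data are a path $v$ and indices $a_1,\dots,a_\ell\in\{1,\dots,n\}$. Let $h(t)=\int_0^t\min\{1,\max\{0,s\}\}\,ds$ and $\zeta_j=(r_{j-1}-r_j)/2$. Define the *links*

$$\phi_1(x)=-\tau_1x_{v_1},\qquad\phi_j(x)=\tau_j\zeta_j\,h\!\left(\frac{x_{v_{j-1}}-x_{v_j}}{\zeta_j}-1\right)\quad(j\ge2).$$

Link $j$ is assigned to component $a_j$. With $L'=L/40$, set

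$$g_i=n\sum_{j\ge2:\,a_j=i}\phi_j,\qquad Q(x)=L'(\|x\|^2-\rho^2),$$

$$f_i=n\mathbf 1_{\{a_1=i\}}\phi_1+g_i+L'\rho^2\,h\!\left(\frac{Q-g_i}{L'\rho^2}\right).\tag{15}$$

The last term hides $g_i$ from queries far outside $\Omega$.

**Lemma 7.** *For an admissible chain, each $f_i$ is convex and $L$-smooth, and it does not depend on $g_i$ where $\|x\|\ge2\rho$. The point $x^v$ is the unique minimizer of (1). Every $x\in\Omega$ satisfies $\Delta(x)\le\epsilon_0$ and (2). If also $x_{v_\ell}\le r_\ell/2$, then $\Delta(x)>\epsilon$.*

*Proof.* We have $\tau_j/\zeta_j\le2\lambda$ and $\sum_j(x_{v_{j-1}}-x_{v_j})^2\le4\|x\|^2$. So $g_i$ is convex and smooth with constant $8n\lambda=L'$. Its value and gradient vanish at the origin, whence $0\le g_i(x)\le L'\|x\|^2/2$ and $\|\nabla g_i(x)\|\le L'\|x\|$.

The sum of the last two terms in (15) is a convex function of $(g_i,Q)$ that is nondecreasing in each argument. It is therefore convex in $x$. It equals $g_i$ for $\|x\|\le\rho$, and $Q-L'\rho^2/2$ for $\|x\|\ge2\rho$. Its gradient is $(1-h')\nabla g_i+h'\nabla Q$. On the ball of radius $2\rho$, we have $\|\nabla Q-\nabla g_i\|\le6L'\rho$, and the weight $h'$ is $(6/\rho)$-Lipschitz in $x$. Outside that ball the weight is constant. Thus $f_i$ is smooth with constant $2L'+36L'\le L$.

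On $\Omega$ we have $F=\sum_j\phi_j$, and

$$\nabla f(x^v)=-\sum_j(\tau_j-\tau_{j+1})\mathbf e_{v_j}.$$

If a path $v'$ first differs from $v$ at depth $j$, then it differs at every later depth. Hence

$$\langle\nabla f(x^v),x^{v'}-x^v\rangle=\Lambda_j\ge r_\ell\tau_\ell,\qquad\|x^{v'}-x^v\|=\Big(2\sum_{k\ge j}r_k^2\Big)^{1/2}\le c\Lambda_j^\theta.$$

Write $x\in\Omega$ as a convex combination of vertices. Let $\pi_j$ be the total weight of the paths that first differ from $v$ at depth $j$. Convexity of $f$ and concavity of $s^\theta$ give

$$F(x)-F(x^v)\ge\sum_j\pi_j\Lambda_j,\qquad\|x-x^v\|\le c\sum_j\pi_j\Lambda_j^\theta\le c\Big(\sum_j\pi_j\Lambda_j\Big)^\theta.$$

This proves that $x^v$ is the unique minimizer and that (2) holds. Since $\sum_j\pi_j=1-x_{v_\ell}/r_\ell$, it also proves the last claim.

Finally, passing from $x^v$ to $x^{v'}$ leaves the links before $j$ unchanged, raises link $j$ by $r_j\tau_j\le\epsilon_0$, and lowers the later links to zero. So $\Delta\le\epsilon_0$ at every vertex, and hence on $\Omega$. $\square$

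**Lemma 8.** *If an admissible chain of length $\ell$ exists, then $N(\epsilon)>n\ell/16$.*

*Proof.* Fix an algorithm that makes $N\le n\ell/16$ queries. Draw $v,a_1,\dots,a_\ell$ independently and uniformly. We run the algorithm against a simulated oracle with a counter $J$, initially zero. On a query $(i,x)$, the oracle first increases $J$ by one if $J<\ell$ and $i=a_{J+1}$. It then answers according to (15), with all links numbered above $J$ deleted.

*The counter advances slowly.* For this step, extend the run beyond $N$ queries by cycling through the indices. Let $X_j$ be the number of queries issued while the counter equals $j-1$. Until $a_j$ is queried in this phase, the answers do not depend on $a_j$. Therefore $\Pr(X_j\le n/8)\le1/8$. If $\sum_jX_j\le n\ell/16$, at least half of the $X_j$ are at most $n/8$. By Markov's inequality, the counter reaches $\ell$ within $N$ queries with probability at most $1/4$.

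*Later nodes are unlikely to be guessed.* Let $\zeta=\min\{\zeta_2,\dots,\zeta_\ell,r_\ell\}$. Consider a query point or output $x$ produced while the counter equals $J$. Call it *lucky* if $\|x\|<2\rho$ and $|x_{v_k}|>\zeta/2$ for some $k>J$.

The run so far depends on $v$ only through $v_1,\dots,v_J$. Conditionally on it, each $v_k$ with $k>J$ is uniform on at least $b$ nodes. A point of norm below $2\rho$ has at most $16\rho^2/\zeta^2$ coordinates of magnitude above $\zeta/2$. So some point is lucky with probability at most $16(N+1)\ell\rho^2/(\zeta^2b)$. We choose $b$ to make this at most $1/8$.

*Without lucky points, the simulation is exact.* Consider a query $(i,x)$ issued at counter value $J$. Every link deleted from $f_i$ has index $k\ge J+2$. If $\|x\|\ge2\rho$, these links do not affect the answer. Otherwise $x_{v_{k-1}}-x_{v_k}\le\zeta\le\zeta_k$, so their values and gradients vanish at $x$.

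With probability at least $5/8$, then, the real and simulated runs agree, the counter ends below $\ell$, and the output is not lucky. The output is then infeasible or has $x_{v_\ell}\le r_\ell/2$. By Lemma 7 it is not $\epsilon$-optimal. Some fixed choice of the hidden data therefore makes the algorithm fail with probability at least $5/8$. $\square$

### 5.2 Choosing the chain

**Theorem 5.** *Under the assumptions of Theorem 2, $N(\epsilon)\ge nK(\epsilon)/6000$. This holds even when $\Psi=0$, $\Omega$ is a polytope, and the HEB is valid on all of $\Omega$.*

*Proof.* Write $K(\epsilon)=1+I_1+I_2$, where $I_1$ and $I_2$ are the parts of the integral with $u>1$ and $u\le1$. We give one chain for each part. In both, $s_j=r_j\tau_j$.

*A geometric chain for $I_1$.* With the convention $1/0=\infty$, set

$$H=\min\left\{\frac1{2\theta-1},\ \ln\frac{\epsilon_0}{3\epsilon}\right\},\qquad\sigma=\frac{84}{\sqrt{u(\epsilon_0)}},\qquad z=e^{-\sigma},\qquad\ell_1=1+\left\lfloor\frac H{2\sigma}\right\rfloor.$$

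For $j\le\ell_1$, take $r_j=r_1z^{j-1}$ and $\tau_j=\lambda r_j(1-z)/z$, with $r_1$ chosen so that $s_1=\epsilon_0$. Then $s_j\ge\epsilon_0e^{-H}$, so $s_j>2\epsilon$ and $u(s_j)\ge u(\epsilon_0)/e$. Only the second condition in (14) remains to be checked. We have

$$\Lambda_j=\frac{s_j-s_{\ell_1}}{1+z}+s_{\ell_1}\ge\frac{s_j}2.$$

Since $(1-z)^2/z=4\sinh^2(\sigma/2)\ge\sigma^2$ and $84^2\ge2560e$,

$$2\sum_{k\ge j}r_k^2\le\frac{2s_jz}{\lambda(1-z)^2}\le\frac{2s_j}{\lambda\sigma^2}\le\frac{s_ju(s_j)}{1280\lambda}=\frac{c^2s_j^{2\theta}}4\le c^2\Lambda_j^{2\theta}.$$

The chain is thus admissible. As $\epsilon\le\epsilon_0/9$,

$$I_1\le\sqrt{u(\epsilon_0)}\min\left\{\frac2{2\theta-1},\ \ln\frac{\epsilon_0}\epsilon\right\}\le2H\sqrt{u(\epsilon_0)}\le336\,\ell_1.$$

*A rapidly shrinking chain for $I_2$.* If $I_2=0$, put $\ell_2=0$. Otherwise $\theta<1$. Let $s_1$ be the largest $s\le\epsilon_0$ with $u(s)\le1$, and set

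$$s_{j+1}=s_j\left(\frac{u(s_j)}{10240}\right)^{1/(1-\theta)},\qquad r_j=\frac c4s_j^\theta,\qquad\tau_j=\frac4cs_j^{1-\theta}.\tag{16}$$

Keep the $\ell_2\ge0$ indices with $s_j>2\epsilon$. For consecutive indices, substitution gives $r_{j+1}\le r_j/2$, $\tau_{j+1}\le\tau_j/2$ and

$$\tau_{j+1}=\lambda r_j/2\le\lambda(r_j-r_{j+1}).$$

It follows that $\Lambda_j\ge s_j/2$ and

$$2\sum_{k\ge j}r_k^2\le\tfrac83r_j^2=c^2s_j^{2\theta}/6\le c^2\Lambda_j^{2\theta}.$$

So the chain is admissible if $\ell_2\ge1$. Each step of (16) has the form in Lemma 6 with $a\le10$. Since $s_{\ell_2+1}\le2\epsilon$, and $w(u)\le1/2$ for $u\le1$, we get $I_2\le10\ell_2+1$.

Altogether $K(\epsilon)\le348\max\{\ell_1,\ell_2\}$, and Lemma 8 completes the proof. $\square$

The second chain also identifies the best possible order of convergence per pass over the data. It is exactly $\theta/(1-\theta)$.

**Theorem 6.** *Fix $n,L,c,\epsilon_0$ and $\theta\in(1/2,1)$. As $\epsilon\to0$,*

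$$N(\epsilon)=\frac{n\ln\ln(1/\epsilon)}{\ln(\theta/(1-\theta))}+O(1),$$

*where the bounded term depends on the fixed parameters.*

*Proof.* Let $\nu=\theta/(1-\theta)$. For the upper bound, run the proximal gradient method, which has $\Delta(x_k)\le Lc^2\epsilon_0^{2\theta}/(2k)$ [5, Theorem 3.1]. After $O(1)$ steps, $\chi_k=4Lc^2\Delta(x_k)^{2\theta-1}$ is at most $1/e$. Lemma 2 gives $\chi_{k+1}\le\chi_k^\nu$. So $\ln\ln(1/\epsilon)/\ln\nu+O(1)$ steps suffice, at $n$ queries each.

For the lower bound, build the chain (16) with $\epsilon_0/n$ in place of $\epsilon_0$. It satisfies $u(s_{j+1})/10240=(u(s_j)/10240)^\nu$, so its length is $\ell=\ln\ln(1/\epsilon)/\ln\nu+O(1)$.

Take the product of $n$ copies of its polytope, with independent hidden paths. Let $f_i$ be the function (15) on the $i$-th block, containing all links of that block. The gap is the sum of the gaps $\Delta^{(i)}$ of the blocks, so it is at most $\epsilon_0$. The HEB holds because $2\theta\ge1$:

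$$\mathrm{dist}(x,\Omega_*)^2\le c^2\sum_i(\Delta^{(i)})^{2\theta}\le c^2\Big(\sum_i\Delta^{(i)}\Big)^{2\theta}.$$

Run the simulation of Lemma 8 with one counter per block, defining luck blockwise. The bound on the probability of a lucky point grows by at most a factor $n$, and is still at most $1/8$ for large $b$. A query advances at most one counter. After fewer than $n\ell$ queries, some counter is below $\ell$. If no point is lucky, that block alone is infeasible or has gap above $\epsilon$. Hence $N(\epsilon)\ge n\ell$. $\square$

**Remark:** Randomization thus reduces the conditioning term from the $n\sqrt\kappa$ of full-gradient methods to $\sqrt{n\kappa}$, but it cannot improve the final order of convergence. Our hard problems have dimension exponential in $\ell$, and their constraints are not separable. The lower bounds do not exclude faster methods in low dimension or for particular regularizers.

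## 6 Applications

A smooth unconstrained objective has $\Delta(x)\le\frac L2\mathrm{dist}(x,\Omega_*)^2$, so it cannot satisfy (2) with $\theta>1/2$ unless it is constant. Constraints and nonsmooth terms give the following examples.

**Tight relaxations.** Suppose $\partial\psi(x_*)$ contains the ball of radius $1/c$ about $-\nabla f(x_*)$. The subgradient inequality gives $\Delta(x)\ge\|x-x_*\|/c$, so $\theta=1$. This covers a smooth empirical risk over a simplex, a cube or an assignment polytope whose solution is a vertex with strict complementarity. The property persists, with a slightly larger $c$, under small changes of $\nabla f(x_*)$.

For a concrete case, relax a model with binary weights to $\Omega=[-1,1]^d$, with the square or logistic loss. Suppose a sign vector $x_*$ satisfies $(x_*)_j\nabla_jf(x_*)\le-\tau<0$ for all $j$. Then $c=1/\tau$ is valid. Algorithm 2 finds $x_*$ exactly with $O(n+\sqrt{nL\epsilon_0}/\tau)$ queries in expectation, without knowing the margin $\tau$.

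**Consistent $\ell_p$ fitting with $1<p<2$.** Let $\Psi(x)=\|Bx-\beta\|_p^p$, where $B$ has full column rank. Suppose some $x_*\in\Omega$ minimizes $f$ and satisfies $Bx_*=\beta$, as in a noiseless model. Then

$$\Delta(x)\ge\|B(x-x_*)\|_p^p\ge\sigma_{\min}(B)^p\|x-x_*\|^p,$$

so $\theta=1/p$ and $c=1/\sigma_{\min}(B)$. This continues the $\ell_p$ regression example of [26] to $p<2$. The proximal mapping is coordinatewise when $B$ is diagonal, and needs an inner solver in general. Unlike the first example, this one relies on exact consistency.

# Supplementary Materials

## A Proof of Lemma 2

The inequality $F(z^+)\le F(z)$ is the usual descent property. The map $z\mapsto z^+$ is nonexpansive and fixes every point of $\Omega_*$, so $\|z^+-z\|\le2\,\mathrm{dist}(z,\Omega_*)$. The vector

$$L(z-z^+)+\nabla f(z^+)-\nabla f(z)$$

belongs to $\partial F(z^+)$ and has norm at most $2L\|z^+-z\|$. By convexity and (2),

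$$\Delta(z^+)\le4L\,\mathrm{dist}(z,\Omega_*)\,\mathrm{dist}(z^+,\Omega_*)\le4Lc^2\Delta(z)^\theta\Delta(z^+)^\theta.$$

Dividing by $\Delta(z^+)^\theta$ proves the claim. $\square$

## B Proof of Lemma 4

(a) Evaluate $P_{x,m}$ at $x+t(x_*-x)$, where $x_*$ is the minimizer nearest to $x$. The claim follows from convexity and $\|x-x_*\|^2\le c^2\Delta^{2\theta}=nu(\Delta)\Delta/L$.

(b) Put $\gamma=nm^2/L$, $\hat\gamma=n\hat m^2/L$ and $t=\gamma/(\gamma+\hat\gamma)$. For any $y$ in the domain of $F$, let $y_t=x+t(y-x)$. Then

$$\begin{aligned}F(x')-F(y)-\frac{\|y-x'\|^2}{2\gamma}&\le F(x)-F(y)-\frac{\|x'-x\|^2}{2\hat\gamma}-\frac{\|y-x'\|^2}{2\gamma}\\&\le F(x)-F(y)-\frac{\|y-x\|^2}{2(\gamma+\hat\gamma)}\\&\le\frac1t\left(F(x)-F(y_t)-\frac{\|y_t-x\|^2}{2\gamma}\right)\le\frac{\delta_m(x)}t.\end{aligned}$$

The first three inequalities use the hypothesis, the Cauchy–Schwarz inequality and the convexity of $F$, in that order. Taking the supremum over $y$ gives the claim, since $1/t=1+\hat m^2/m^2$. $\square$

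## C Proof of Lemma 6

For $\theta=1/2$, the function $u$ is constant and the integral equals $a$. For $\theta>1/2$, put $y=(2\theta-1)/(1-\theta)$, so that $1+y=\theta/(1-\theta)$. By the definition of $s'$,

$$\ln(e/u(s'))=(1+ay)\ln(e/u(s)).$$

Since $d\ln u(t)=(2\theta-1)\,dt/t$, we obtain

$$\int_{s'}^sw(u(t))\frac{dt}t=\frac{\omega_\theta}{2\theta-1}\ln\frac{\ln(e/u(s'))}{\ln(e/u(s))}=\frac{\ln(1+ay)}{\ln(1+y)}.$$

As a function of $a$, this ratio is increasing and concave, with value zero at $a=0$ and one at $a=1$. It therefore lies between $\min\{a,1\}$ and $\max\{a,1\}$. $\square$
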